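# The Cost of Incremental Articulation Point Identification in Time-Varying Networks of Bounded Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** If an $n$-node network keeps diameter at most $D$, one edge change alters the articulation point (AP) status of fewer than $D$ nodes. We show that far more nodes must take part in the update. We work in the local wake-up model with one change at a time, $D\ge100\log n$, and $N=n/D$ large. For $4\le k\le\log N/\log\log N$, deterministic convergence within $kD$ rounds costs $DN^{\Theta(1/k)}$ amortized messages of unrestricted size. Without a deadline, the cost lies between $\Omega(D\log N/\log\log N)$ and $O(D\log N)$. Weaker lower bounds hold for randomized protocols. All the lower bounds hold at maximum degree three.

## 1. Introduction

### 1.1 Motivation and Literature Review

An *articulation point* (AP) is a single point of failure of a network, and the set of APs moves as links appear and disappear. Xie et al. (2025) track this set with an incremental max-consensus protocol, for which they state a convergence bound of $2n$ rounds. Their aim is to update only the nodes affected by a change. However, the flag announcing a change still reaches all $n$ nodes. This raises the question of how few nodes an incremental protocol can involve, and how quickly it can then converge.

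The closest earlier protocols have costs that can be linear in $n$. Swaminathan and Goldman (1998) maintain biconnected components. Their message count is linear in the size of the affected component plus the number of components, which can be $\Theta(n)$ even at logarithmic diameter. Awerbuch et al. (2008) maintain a spanning tree with $O(n)$ amortized messages per change. King et al. (2015) repair one with $O(n)$ expected messages and no auxiliary storage. Linear cost is unavoidable in terms of $n$ alone, since closing a path into a cycle changes $n-2$ statuses.

That example has linear diameter. For diameter at most $D$, such arguments give only $\Omega(D)$, and we know of no stronger lower bound for messages of unrestricted size. Diameter-dependent results exist for other tasks. Henzinger et al. (2015) bound the rounds needed for breadth-first trees in partially dynamic networks, and Foerster et al. (2021) study changing inputs on a fixed communication graph.

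The obstacle studied here is that a node detecting a change may no longer know a short route to the nodes that must hear of it. Our arguments borrow from data structures. The lower bounds adapt the geometric time scales of the chronogram method (Fredman and Saks, 1989). The protocol uses periodic rebuilding in the manner of Bentley and Saxe (1980), and forwarding from old to newer information as in Awerbuch and Peleg (1995).

### 1.2 Statement of Contributions

Let $N=n/D$. Edges change one at a time, the diameter stays at most $D$, and a node sleeps until a change or a message reaches it. The lower bounds assume $D\ge100\log n$ and large $N$. They allow unlimited memory, message size and initialization, and they hold at maximum degree three.

- **Deterministic lower bound.** Every deterministic protocol awakens $\Omega(D\log N/\log\log N)$ nodes per change, amortized. If it converges within $kD$ rounds, $k\ge1$, it awakens $DN^{\Omega(1/k)}$ nodes (Theorem 5).
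- **A protocol that nearly attains it.** For every integer $K\ge1$, we achieve $(K+3)D$ rounds with $O(KN^{1/K}D)$ amortized messages of $O(n\log n)$ bits each (Theorem 7). This determines the exponent up to a constant factor for $4\le k\le\log N/\log\log N$. It also reduces the number of messages from $O(n)$ to $O(D\log N)$.
- **Randomized lower bound.** Against sequences fixed in advance, the two lower bounds become $\Omega(D\sqrt{\log N/\log\log N})$ and $DN^{\Omega(1/k^2)}$ (Theorem 9).

Thus convergence in $O(D)$ rounds costs a polynomial factor in $N$ over the maximum number of status changes, with or without randomization.

## 2. Problem Formulation

### 2.1 Notation and Graph Theory

Graphs are undirected, with node set $\{1,\dots,n\}$, and logarithms are binary. An AP of a connected graph is a node whose removal disconnects it. Fix an integer $D<n$. A sequence $\mathcal G_0,\mathcal G_1,\dots$ is *admissible* if every graph in it is connected with diameter at most $D$ and consecutive graphs differ in one edge.

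**Lemma 1.** If $\mathcal G$ is connected, every node whose AP status differs between $\mathcal G$ and $\mathcal G+(u,v)$ is interior to every $u$–$v$ path of $\mathcal G$.

*Proof.* Adding an edge creates no AP. If the edge reconnects $\mathcal G-w$, then $u$ and $v$ lie in different components of $\mathcal G-w$. ∎

### 2.2 Problem Settings

We use the synchronous *local wake-up model* (see Antaki et al., 2020), with unrestricted message size. Nodes know $n$, $D$ and their neighbors. They may be initialized with any information about $\mathcal G_0$.

A change awakens its two endpoints in round 0. Every other node keeps its state and sends nothing until it receives a message. The resulting execution ends before the next change. Nodes have no global clock or counter of changes (see Remark 6). A *configuration* consists of the network and all node states between two executions.

Each node holds an output bit, which must equal its AP status initially and whenever an execution ends. A protocol *converges in $kD$ rounds* if, after every change, all bits are correct from round $kD$ on. We allow $k=\infty$.

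A protocol has *overhead $U$* if, for some constant $C$ depending on $\mathcal G_0$, every admissible sequence of $s$ changes awakens at most $C+sUD$ nodes. A node is counted once per change. A change that awakens $a$ nodes uses at least $a-2$ messages, so lower bounds on overhead also bound messages.

### 2.3 Preliminaries on Wake-Up

Consider the addition of an edge. Call a round *productive* if it awakens some node for the first time in this execution. Let $W^0$ consist of the two endpoints. Let $W^\theta$ consist of the nodes awakened up to and including the $\theta$-th productive round after round 0, or of all awakened nodes if there are fewer such rounds.

**Lemma 2.** For a deterministic protocol:

1. Every node of $W^{\theta+L}$ is within distance $L$ of $W^\theta$ in the network before the addition.
2. The same addition gives the same $W^\theta$ in any configuration where the nodes of $W^\theta$ have the same states and neighbors.
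3. If a node outside $W^\theta$ changes its bit, it does so after round $\theta$, and more than $\theta$ nodes are awakened.

*Proof.* A productive round adds at least one node, and each added node neighbors an earlier one. This gives 1 and 3. Only nodes of $W^\theta$ act up to the $\theta$-th productive round, so 2 follows by induction on rounds. ∎

In both lower bounds we may assume $U\ge1$. Set
$$h=\Big\lfloor\tfrac13\log N\Big\rfloor,\quad M=2^h,\quad \ell=\Big\lfloor\frac{D}{70h}\Big\rfloor,\quad L=h\ell,\quad S=5000Uh .$$
Since $D\ge100\log n$, we have $\ell\ge2$ and $D/140\le L\le D/70$.

Our networks consist of *segments*, which are paths on $\ell$ nodes with a *top* and a *bottom* end. All other edges, called *links*, join ends of segments. In a *tree* of segments, the bottom of a parent is linked to the tops of its at most two children. A *pipe* is a chain of $h$ segments, so it has $L$ nodes.

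Each construction uses at most $M^3$ segments, hence at most $n$ nodes. The remaining nodes form a *padding tree* of segments, one leaf of which may be shorter. It needs at most $4h$ levels, since $n/\ell\le140hN<2^{4h}-1$ for large $N$.

Only links will change. The links will always group the ends into connected *junctions* of at most four ends. The *cost* of a change is the number of segments containing an awakened node.

Suppose a change awakens $a$ nodes. They form a connected set in the network that contains the changed link. This set contains at most $1+a/\ell$ whole segments, so it meets at most $2+a/\ell$ junctions. Every segment it meets has an end in one of these junctions. Therefore
$$a/\ell\le\text{cost}\le8+4a/\ell. \tag{1}$$
Since $8+4UD/\ell\le S/8$, there is a constant $C'$ such that
$$\text{the total cost of } s \text{ changes is at most } C'+sS/8. \tag{2}$$

## 3. Lower Bound for Deterministic Protocols

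The construction has many possible edge additions, each of which must be reported to the same AP. The routes of these reports must therefore merge. The adversary cuts the network where they first merge in large numbers, which forces a detour of length $L$. This takes few changes, whereas redirecting the reports before they merge takes many wake-ups. The adversary then repeats the step on the detours.

### 3.1 Network Construction

A *cluster* is a tree whose root segment has two children. One is a leaf, called the *arm*. The other is the root of a complete binary tree with $M$ leaves, called *ports*.

The initial network has two *sides*, each with $M$ clusters. Every two clusters on the same side are joined by a pipe between the bottoms of two ports, and no port is used twice. Each cluster then has one spare port. A *central pipe* joins the spare ports of the first clusters of the two sides. The padding tree hangs from the spare port of the second cluster of one side and counts as part of that cluster. Without padding there are $2M(2M+1)+h(M^2-M+1)\le M^3$ segments.

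Let $q=2^{\lfloor h/2\rfloor}$, and call the first $q$ clusters on each side *sources*. For $1\le x\le q$, *probe $x$* adds a link between the bottoms of the arms of the two $x$-th clusters.

A cluster is *pristine* if it is still a tree by itself, in its initial form. To *graft* a tree segment $z$, choose a pristine non-source cluster on the same side that does not contain $z$. Link the bottom of its arm to the top of $z$. Then delete the link to the former parent of $z$, if there is one. Degrees stay at most three and junctions have at most four ends, even during a graft.

For $j\le h$, a network obtained by grafts has *stage $j$* if:

- **(a)** every tree contains all ports of some cluster and has at most $6h+2j$ levels;
- **(b)** at most $jq$ clusters are not pristine.

The initial network has stage 0. By (a), any two trees on one side are joined by a pipe. Hence any two nodes are joined through at most four trees and five pipes. Crossing a tree takes at most $16L$ nodes, so the diameter is at most $69L\le D$.

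Fix a node $p$ of the central pipe. It is an AP at every stage, and any probe makes it a non-AP.

### 3.2 Splitting Strategy

Fix an integer $K\ge1$ with
$$S^{4K}\le q. \tag{3}$$
Then $K\le h\le S$. For $0\le j\le K$, put $q_j=q/2^j$ and $\lambda_j=(72S^3)^j$. By (3), $q_K>\lambda_K$.

**Lemma 3.** Consider a network of stage $j<K$ and $q_j$ sets $A(x)$ of at most $S$ segments each. Suppose no segment belongs to more than $\lambda_j$ of them. Then an admissible sequence of at most $q_j/(2S^2\lambda_j)$ changes yields a network of stage $j+1$ in which every segment is within distance $L$ of at most $\lambda_{j+1}$ of the sets.

*Proof.* See Appendix A.

### 3.3 Adversary and Analysis

In a given configuration, let $A^j(x)$ be the set of segments that $W^{jL}$ would meet if probe $x$ were made now. The configuration is *$j$-spread* if its network has stage $j$ and there is a set $X$ of $q_j$ probes such that each segment lies in $A^j(x)$ for at most $\lambda_j$ probes $x\in X$. Every configuration on the initial network is 0-spread, because different probes use different arms.

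**Lemma 4.** Assume (3), and suppose that $KL\ge kD$ or $Kh\ge S$. Consider a deterministic protocol converging in $kD$ rounds. From every $j$-spread configuration, $0\le j\le K$, some nonempty admissible sequence restores the network and satisfies
$$\text{number of changes}\le\rho_j\cdot\text{total cost},\qquad \rho_j=\frac2S+\frac{2(K-j)}{S^2}.$$

*Proof.* See Appendix B.

**Theorem 5 (Deterministic Lower Bound).** There are absolute constants $\gamma>0$ and $N_0$ with the following property. Let $D\ge100\log n$, $N\ge N_0$ and $1\le k\le\infty$. If a deterministic protocol converges in $kD$ rounds with overhead $U$, then
$$U\ge\max\Big\{N^{\gamma/k},\ \gamma\frac{\log N}{\log\log N}\Big\}.$$
This holds even if the protocol need only handle networks of maximum degree three.

*Proof.* See Appendix C.

**Remark 6.** The theorem remains true when awake nodes can read a global round counter, as in Xie et al. (2025), provided changes may be arbitrarily far apart (Appendix C). Its proof does not cover the variant in which the endpoints are told the serial number of the change. Theorem 9 covers that variant.

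## 4. Incremental Update Protocol

### 4.1 Route Refresh

A fixed *coordinator* $r$ records the changes. Let $\mathcal T_s$ be a breadth-first tree of $\mathcal G_s$ rooted at $r$. Each node stores a *route*, which is its path to $r$ in some $\mathcal T_\sigma$. We call $\sigma$ the *stamp* of the route. Initially all stamps are 0.

To *refresh* a set of nodes after change $s$, the coordinator sends $\mathcal T_s$ down the paths of $\mathcal T_s$ that lead to them. Every node on these paths adopts its route in $\mathcal T_s$.

An old route can break only at an endpoint of a later deletion. We therefore refresh the endpoints of recent changes often and those of older changes rarely. For an integer $K\ge1$, set
$$\beta=\lceil N^{1/K}\rceil,\qquad \mathcal A=\{d\beta^i:0\le d<\beta,\ 0\le i<K\}.$$

### 4.2 Algorithm and Analysis

**Algorithm 1.** Response to change $s$ on edge $(u,v)$.

1. Each of $u$ and $v$ sends a report along its route. The report carries the change, the route and a round count.
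2. Suppose the next edge of a report's route is missing at a node $y$. If that edge is $(u,v)$, the report is dropped. Otherwise $y$ substitutes its own route.
3. After round $(K+1)D$, the coordinator computes $\mathcal T_s$ and the AP set. It refreshes the endpoints of the changes $s-a\ge1$ with $a\in\mathcal A$. If $\beta^K$ divides $s$, it refreshes all nodes.
4. The refresh gives $u$ the AP set and a shortest $u$–$v$ path in whichever of $\mathcal G_{s-1},\mathcal G_s$ lacks $(u,v)$. The AP set is forwarded along this path, whose nodes update their bits.

**Theorem 7 (Upper Bound).** For all $D<n$ and $K\ge1$, Algorithm 1 converges in $(K+3)D$ rounds on every admissible sequence. It uses at most $10KN^{1/K}D$ amortized messages per change, each of $O(n\log n)$ bits.

*Proof.* See Appendix D.

**Corollary 8.** Let $D\ge100\log n$ and let $N$ be large. For integers $4\le k\le\log N/\log\log N$, the optimal overhead of deterministic protocols converging in $kD$ rounds is $N^{\Theta(1/k)}$. Without a deadline, it is $\Omega(\log N/\log\log N)$ and $O(\log N)$.

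*Proof.* Theorem 5 gives the lower bounds. For the first upper bound take $K=k-3\ge k/4$. Since $K\le\log N\le N^{1/k}$, the overhead is at most $10N^{5/k}+2\le N^{6/k}$. For the second take $K=\lceil\log N\rceil$. ∎

The messages are of the same order of size as the distance vectors of Xie et al. (2025). Unlike their protocol, Algorithm 1 does not aim to hide the topology or to handle overlapping changes. Its gain over the spanning tree protocols cited above is in the number of messages, not bits.

## 5. Lower Bound for Randomized Protocols

The adversary of Section 3 inspects the routes that the protocol would use, and a randomized protocol can keep these secret. We now fix the sequence in advance and allow private and shared random bits. Overhead refers to the expected number of awakened nodes. For each change, the correctness and convergence requirements need only hold with probability $2/3$.

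**Theorem 9 (Randomized Lower Bound).** There are absolute constants $\gamma>0$ and $N_0$ with the following property. Let $D\ge100\log n$, $N\ge N_0$ and $1\le k\le\infty$. If a randomized protocol converges in $kD$ rounds with overhead $U$, then
$$U\ge\max\Big\{N^{\gamma/k^2},\ \gamma\sqrt{\frac{\log N}{\log\log N}}\Big\}.$$
This holds at maximum degree three, and even if the endpoints are told the serial number of each change.

*Proof.* See Appendix E.

## 6. Conclusion

For $D\ge100\log n$ and growing $N=n/D$, incremental AP identification in the local wake-up model cannot be confined to $O(D)$ nodes per change, although fewer than $D$ outputs change. For deterministic protocols, a deadline of $kD$ rounds costs a factor $N^{\Theta(1/k)}$ when $4\le k\le\log N/\log\log N$. We leave open the constant in this exponent, a factor $\log\log N$ when there is no deadline, and whether randomization can lower the exponent from $1/k$ toward $1/k^2$.

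## Appendix A. Proof of Lemma 3

*Weights.* For a tree segment $z$, let $z^+$ consist of $z$ and the segments of the pipe attached to it, if any. Give $z$ the weight $\sum_x|A(x)\cap z^+|$, and put $\Lambda=12S^3\lambda_j$. Each weight is at most $(h+1)\lambda_j\le\Lambda$. The total weight is at most $2Sq_j$, since a pipe has two ends.

*Choice of cuts.* Build a set $Z$ by processing each tree from the leaves up. The *residual* of $z$ is its weight plus the residuals of its children outside $Z$. Put a non-root $z$ into $Z$ if its residual is at least $\Lambda$. Every residual is at most $3\Lambda$, so cutting above the members of $Z$ leaves pieces of weight at most $3\Lambda$. The pieces rooted in $Z$ are disjoint and have weight at least $\Lambda$. Hence
$$|Z|\le\frac{2Sq_j}{\Lambda}=\frac{q_j}{6S^2\lambda_j}.$$

*Grafts.* First graft the root of every tree that meets $Z$, and then graft every member of $Z$. Use only clusters of weight zero. Enough are available: each side has $M\ge q^2\ge S^4q$ clusters, of which $q$ are sources, at most $jq$ are not pristine, and at most $2Sq$ have positive weight.

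There are at most $3|Z|$ changes, and at most $3|Z|\le q$ clusters cease to be pristine. After each graft, every modified tree has a whole cluster at its top. No segment gains more than two ancestors in total. Thus (a) holds with $j+1$ after every graft, and the final network has stage $j+1$. In the middle of a graft the network merely has one extra link, so the sequence is admissible. Every final tree has weight at most $3\Lambda$.

*Distances.* Call a tree *near* a segment if it contains that segment or is attached to a pipe containing it. At most two trees are near any segment.

Consider a path of at most $L$ edges from a segment $z'\in A(x)$ to a segment $z$. It cannot meet two trees, because they are at distance at least $L+1$. If it meets one tree, that tree is near both $z$ and $z'$. If it meets none, then $z$ and $z'$ lie in one pipe, and again some tree is near both. So $x$ contributes at least 1 to the weight of a tree near $z$. The number of such $x$ is at most $6\Lambda=\lambda_{j+1}$. ∎

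## Appendix B. Proof of Lemma 4

If some probe has cost at least $S$, make it and then delete its link. These two changes satisfy the claim.

We use downward induction on $j$. Let $X$ be a set of probes showing that the configuration is $j$-spread.

Let $j=K$. Since $q_K>\lambda_K$, some probe in $X$ has $p\notin W^{KL}$. As $p$ must change its bit, Lemma 2(3) gives $kD>KL$. The hypothesis then gives $Kh\ge S$. The probe awakens more than $KL$ nodes, so by (1) its cost is at least $Kh\ge S$, and we are done.

Now let $j<K$, and suppose every probe has cost below $S$. Record the current sets $A(x)=A^j(x)$ for $x\in X$, and apply Lemma 3 to them. Call the resulting network $\mathcal G'$, and put $B=q_j/(2\lambda_j)$.

Suppose the current network is $\mathcal G'$ and the total cost since the sets were recorded is at most $B$. We claim that the configuration is $(j+1)$-spread.

At most $B$ segments have contained an awakened node since then. They meet at most $B\lambda_j=q_j/2$ of the recorded sets. Choose $q_{j+1}$ probes whose recorded sets avoid them. For each such $x$, all nodes in $A(x)$ have kept their states and neighbors, so $W^{jL}$ is unchanged by Lemma 2(2). By Lemma 2(1), every segment of the current $A^{j+1}(x)$ is within distance $L$ of $A(x)$ in $\mathcal G'$. Lemma 3 now proves the claim.

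While the total cost is at most $B$, run the sequence given by the induction hypothesis. Each run restores $\mathcal G'$ and has cost at least 1, so the total eventually exceeds $B$. Then undo the changes of Lemma 3 in reverse order.

The whole sequence is nonempty and admissible, and it restores the network. The inductive runs contain at most $\rho_{j+1}$ changes per unit of cost. The other changes number at most $q_j/(S^2\lambda_j)=2B/S^2$, and the total cost exceeds $B$. The overall ratio is therefore at most $\rho_{j+1}+2/S^2=\rho_j$. ∎

## Appendix C. Proof of Theorem 5

Suppose some $K\ge1$ satisfies the hypotheses of Lemma 4. Apply that lemma repeatedly with $j=0$. Since $\rho_0\le4/S$, we obtain arbitrarily long sequences with average cost at least $S/4$. This contradicts (2).

Hence every $K\ge1$ satisfying (3) has $K<kD/L\le140k$ and $K<S/h=5000U$. These inequalities also hold for $K=0$. Take $K=\lfloor\log q/(4\log S)\rfloor$. For large $N$ we have $\log q\ge(\log N)/7$, so
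$$\frac{\log N}{28\log S}<\min\{141k,\ 5001U\}. \tag{4}$$

Note that $S\le2000U\log N$. If $U\le\log N$, then $\log S\le3\log\log N$, and (4) gives $U=\Omega(\log N/\log\log N)$. The same bound is trivial if $U>\log N$. For large $N$ it implies $S\le U^4$. Substituting this into (4) gives $\log U>\log N/(112\cdot141k)$. ∎

*Global clocks (Remark 6).* Suppose the guarantees hold for every timing of the changes. The *pattern* of a change lists the nodes first awakened in each productive round. There are finitely many patterns. The adversary above consults only patterns, and only for sequences up to a length $m_0$ bounded in terms of $n$, $U$ and $C$.

Choose times $t_1<t_2<\cdots$ so that every sequence with changes among $t_1,\dots,t_i$ has finished before $t_{i+1}$. Color each $m$-set of these times by the map that sends an admissible sequence of $m$ changes to its last pattern. Applying the infinite Ramsey theorem for each $m\le m_0$ gives an infinite set of times on which patterns do not depend on timing.

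Restrict the adversary to that set. The two probes compared through Lemma 2(2) can be issued at the same sufficiently late time, so the comparison remains valid. The rest of the proof is unchanged. ∎

## Appendix D. Proof of Theorem 7

During change $s$, define the *staleness* of a route with stamp $\sigma$ as $s-1-\sigma$. The global refreshes keep every staleness below $\beta^K$.

*Reports are short.* Suppose a route with stamp $\sigma$ and staleness below $\beta^{i+1}$, where $0\le i<K$, breaks at $y$ on an edge other than $(u,v)$. That edge was deleted by a change $s'$ with $\sigma<s'\le s-1$, and $y$ is one of its endpoints. Put $a=s-1-s'<\beta^{i+1}$ and $a'=\beta^i\lfloor a/\beta^i\rfloor\in\mathcal A$. Node $y$ was refreshed after change $s'+a'$. Its route therefore has stamp greater than $\sigma$ and staleness at most $a-a'<\beta^i$.

A route of staleness 0 can break only on $(u,v)$. So a report uses at most $K+1$ routes, with strictly increasing stamps, and travels at most $(K+1)D$ edges.

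*One report arrives.* Regard initialization as a refresh of all nodes along $\mathcal T_0$. A route with stamp $\sigma$ contains only edges crossed by refresh $\sigma$. If no refresh has crossed $(u,v)$, no report is dropped.

Otherwise let $\sigma^*$ be the last refresh that crossed it, and name the endpoints so that $u$ is the parent of $v$ in $\mathcal T_{\sigma^*}$. The stamp of $u$ is at least $\sigma^*$. The route of $u$ in $\mathcal T_{\sigma^*}$ avoids $(u,v)$, and so does every route with a larger stamp. Hence the report of $u$ reaches $r$.

*Outputs and cost.* Steps 3 and 4 take at most $D$ rounds each. Since $0\in\mathcal A$, the refresh reaches $u$. By Lemma 1, step 4 reaches every node whose status changes.

The reports use at most $2(K+1)D$ messages, the scheduled refreshes at most $2K\beta D$, and step 4 at most $D$. Global refreshes add at most $n/\beta^K\le D$ per change, amortized. Since $2\le\beta\le2N^{1/K}$, the sum is at most $5K\beta D\le10KN^{1/K}D$. A message contains a constant number of trees, paths and node sets. It therefore has $O(n\log n)$ bits, apart from the round count. That count also fits: for $K>\lceil\log N\rceil$ we may run the algorithm with $K=\lceil\log N\rceil$, which keeps $\beta=2$ and only improves the bounds. ∎

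## Appendix E. Proof of Theorem 9

Treat the random bits as part of the initial states. Lemma 2 then applies, and (2) holds in expectation. Let $K\ge2$ be an integer with $S^{5K^2}\le M$. Then $K^2\le h\le S/5000$. Choose a power of two $b\in[S^2,2S^2)$, and put
$$w=b^K,\qquad g=b^{K+1},\qquad R=g^K\le M.$$

*Network.* Each side is a mesh of trees. It has $R$ *rows*, which are complete binary trees of segments with $w$ leaves. It also has $w$ *columns*, indexed by $\{1,\dots,b\}^K$, which are complete binary trees with $R$ leaves. A pipe joins leaf $i$ of row $x$ to leaf $x$ of column $i$.

The central pipe, which contains $p$, joins the tops of the roots of the two copies of row 1. The padding hangs from the top of the root of one copy of row 2. Probe $x$ links the tops of the roots of the two copies of row $x$. Without padding there are at most $2(h+4)M^2+h\le M^3$ segments. Degrees are at most three and junctions have at most four ends.

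Partition the rows into *$j$-blocks* of $g^j$ consecutive rows. Given a *key* $\kappa\in\{1,\dots,b\}^K$, the *rank* of a column is the first coordinate in which its index differs from $\kappa$. Column $\kappa$ has rank $K+1$. In each column of rank $j\le K$, delete the link above the subtree of every $j$-block except the first. This leaves one piece for each $j$-block.

Column $\kappa$ stays whole. Every node is within distance $10L$ of a copy of it, and the two copies are joined through row 1. The diameter is thus at most $35L\le D$. As before, $p$ is an AP and every probe makes it a non-AP.

*Sequence.* Start with any key. A *$j$-phase* consists of three steps:

1. Restore all deleted links in the columns of rank at least $j$.
2. Redraw $\kappa_j$ uniformly and make the deletions prescribed by the new key.
3. If $j<K$, run $g$ successive $(j+1)$-phases. If $j=K$, make and undo $Kw$ probes at independent uniform rows.

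Every intermediate network contains the network of some key, so the sequence is admissible. A $j$-phase contains $P_j=Kwg^{K-j}$ probes. Its first two steps make at most $4wg^{K-j}=4P_j/K$ changes. Their number does not depend on the key, so the serial number of each probe is fixed in advance.

There are at most six changes per probe overall. Repeat 1-phases so many times that, by (2), the expected total cost is at most $S$ per probe. Select one probe uniformly, and let $x$ be its row. Its expected cost is at most $S$, and that of its $j$-phase is at most $SP_j$.

*Regions.* For $0\le j<K$, let $Z_j$ consist of the following, on both sides: the rows of the $j$-block of $x$, their pipes to the columns, and the attached pieces of columns of rank at most $j$. Different $j$-blocks give disjoint regions. Call a pipe *$j$-open* if its column has rank greater than $j$.

Let $W^\theta$ refer to the selected probe. For $1\le j<K$, let $\widetilde W_j$ be the set $W^{jL}$ that the same probe, with the same serial number, would give in the configuration just before its $j$-phase. Consider the following bad events.

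- Row $x$ lies in the first $(K-1)$-block. This has probability $1/g$.
- The probe costs more than $20S$. This has probability at most $1/20$.
- For some $1\le j<K$, a node of $Z_{j-1}$ was awakened in the $j$-phase before the probe. The row $x$ is independent of the past, and there are $g^{K-j+1}$ possible regions. For each $j$ the probability is thus at most $SP_j/g^{K-j+1}=SK/b$.
- For some $1\le j<K$, the set $\widetilde W_j$ meets at most $20S$ pipes and one of them is $j$-open. This set is independent of the new $\kappa_j$, so for each $j$ the probability is at most $20S/b$.

These probabilities sum to at most $1/g+1/20+21K^2/S<1/10$.

Suppose no bad event occurs. We show by induction that $W^{(j+1)L}\subseteq Z_j$ for all $j<K$. The region $Z_j$ contains neither row 1 nor row 2, so its only exits are the column ends of $j$-open pipes. For $j=0$, the claim follows from Lemma 2(1), since the probe starts inside a row.

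Now assume $W^{jL}\subseteq Z_{j-1}$. The nodes of this region have kept their states and neighbors since the $j$-phase began, so $W^{jL}=\widetilde W_j$ by Lemma 2(2). This set meets at most $20S$ pipes, and hence no $j$-open pipe. A path from it that leaves $Z_j$ must therefore traverse a whole pipe and has more than $L$ edges. Lemma 2(1) completes the induction.

*Conclusion.* With probability at least $9/10$, we have $p\notin W^{KL}$. With probability at least $9/10-2/3>1/5$, the protocol also meets its requirements both just before the probe and after it. In that event $p$ changes its bit. Lemma 2(3) and (1) then give $kD>KL$ and a probe cost of at least $Kh$. The expected probe cost is at most $S$, so $Kh\le5S$.

Thus $K<140k$ and $K\le25000U$, and both inequalities are trivial for $K\le1$. Taking $K=\lfloor\sqrt{h/(5\log S)}\rfloor$ gives
$$\sqrt{\frac{h}{5\log S}}<\min\{141k,\ 25001U\}.$$
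As in Appendix C, the second term yields $U=\Omega(\sqrt{\log N/\log\log N})$, which implies $S\le U^5$ for large $N$. The first term then yields $\log U=\Omega((\log N)/k^2)$. ∎
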